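# An uncertainty relation for linear rules: all attainable risks, up to one sample

Claude

*Autonomous unpublished manuscript*

## Abstract

*Which functions of the target and the noise level can be the risk of a linear prediction rule?* We answer this question, up to one sample, for Gaussian covariates with any covariance in any dimension. Let $\beta$ be the whitened target. For every linear rule trained on $n$ observations, there is a deterministic matrix $L$ such that the risk is at least

$$\frac{\sigma^2+\|(I-L)\beta\|^2}{1-\operatorname{Tr}(L^2)/n}$$

for all $\beta$ and $\sigma$ simultaneously. Conversely, every function of this form is matched by a generalized ridge rule trained on $n+1$ observations. We deduce a finite-sample Pinsker formula and an uncertainty relation between the errors in different directions. We also find that a linear rule whose noiseless risk never exceeds that of the zero predictor needs order $\sqrt d$ observations to learn even one prescribed direction. Finally, for rotationally invariant rules, the lower bound holds with $n+2$ in place of $n$ for all designs with i.i.d. symmetric whitened coordinates, with no assumption beyond two moments.

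## 1 Introduction

In the Gaussian sequence model, a linear estimator is a matrix $L$, and its risk is $\|(I-L)\beta\|^2+\sigma^2\|L\|_F^2/n$. The classical theory of linear estimation, from admissibility (Cohen, 1966) to minimaxity over ellipsoids (Pinsker, 1980), rests on this complete list of risk functions.

In random-design regression, a linear rule $\hat f(X)=\sum_i l_i(X)Y_i$ may choose its weights as arbitrary functions of all the covariates, and no such list is apparent. Ayme and Loureiro (2025) studied the smallest risk of this class when the target is averaged over an ellipsoid. They isolated a noiseless error and showed that the directions which are not learned act as an implicit noise on the others.

As a function of the prior, their optimal averaged risk is the support function of a convex set: the set of all risk functions of linear rules. The aim of this paper is to describe that set. The **main contributions** are:

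- Proposition 3.1 shows that every linear rule is dominated by a generalized ridge rule. Theorem 3.2 lists the attainable risk functions in closed form, up to one sample, with no unspecified constant and no condition on the spectrum.
- Theorem 3.4 and Corollary 4.1 determine the optimal averaged risk and the linear minimax risk over any ellipsoid to the same precision.
- Theorem 4.2 reduces the noiseless case to one inequality. It yields the uncertainty relation (Corollary 4.3) and the $\sqrt d$ barrier (Corollary 4.4).
- Theorem 5.1 extends the lower bound to non-Gaussian covariates at the cost of two samples. Its proof uses random transpositions and no concentration.

**Related work —** For $L=\Sigma(\Sigma+\kappa I)^{-1}$, the formula in the abstract is the known deterministic equivalent of the risk of ridge regression (Sollich and Halees, 2002; Wu and Xu, 2020; Hastie et al., 2022). Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) proved non-asymptotic versions, under concentration assumptions and with errors depending on the spectrum and the penalty. Here the formula bounds all linear rules and carries no error term. Other neighbouring results concern optimal interpolators (Oravkin and Rebeschini, 2021), comparisons between spectral filters (Kim et al., 2026), a conservation law for kernel regression (Simon et al., 2023), and bias–variance trade-offs (Derumigny and Schmidt-Hieber, 2023).

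Pathak et al. (2024) characterize minimax risks over ellipsoids for general designs, up to a constant, through an optimized expected resolvent. Mourtada (2022) proved the distribution-free bound $\sigma^2d/(n-d+1)$ for unconstrained targets.

The Gaussian noiseless error is also the mean squared error of the randomized SVD (Halko et al., 2011). Epperly and Webber (2026) found its exact worst case over spectra, and on their extremal spectra their bound is slightly better than ours. Two-sided estimates for a given spectrum were known for sketch sizes below the stable rank (Dereziński et al., 2020; Dereziński and Rebrova, 2022). Proposition 5.2 is close in spirit to the bounds of Haikin et al. (2018) on low moments of randomly subsampled frames.

**Notations.** We write $\preceq$ for the Loewner order, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{df}_1(\Lambda;\kappa)=\operatorname{Tr}(\Lambda(\Lambda+\kappa I)^{-1})$.

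## 2 Setting

We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where

$$Y=X^\top\theta_\star+\epsilon,\qquad \mathbb E[\epsilon|X]=0,\qquad \mathbb E[\epsilon^2|X]=\sigma^2,\qquad \Sigma=\mathbb E[XX^\top]\succ0 .$$

Let $\beta=\Sigma^{1/2}\theta_\star$, let $z=\Sigma^{-1/2}X$ be the whitened test point, and let $\mathbf Z\in\mathbb R^{n\times d}$ be the whitened design.

A *linear rule* predicts $\hat f(X)=\sum_i l_iY_i$. The vector $l\in\mathbb R^n$ is a measurable function of $\mathbf Z$, $z$ and independent randomness. In particular, it may depend on $\Sigma$. Put $e=z-\mathbf Z^\top l$. The risk, averaged over the training set, is

$$R(\hat f;\beta,\sigma):=\mathbb E(Y-\hat f(X))^2=\beta^\top B\beta+u\sigma^2,\qquad B=\mathbb E[ee^\top],\quad u=1+\mathbb E\|l\|^2. \tag{1}$$

We call $(B,u)$ the *profile* of the rule. The rule has *finite risk* if $B$ and $u$ are finite, and *finite noiseless risk* if $B$ is finite.

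Sections 3 and 4 use the following assumption.

**Assumption 1 (Gaussian covariates).** $z\sim\mathcal N(0,I_d)$.

**Optimal averaged risk —** For $\Lambda\succeq0$ and $s\ge0$, let

$$\rho_n(\Lambda,s)=s+\mathbb E\inf_{l\in\mathbb R^n}\left\{e^\top\Lambda e+s\|l\|^2\right\}. \tag{2}$$

Every profile satisfies $\operatorname{Tr}(\Lambda B)+su\ge\rho_n(\Lambda,s)$. If $\theta_\star$ is random with second moment $H$, then $\Lambda=\Sigma^{1/2}H\Sigma^{1/2}$ has the same spectrum as $\Sigma_H=H^{1/2}\Sigma H^{1/2}$. By Proposition 3.1 of Ayme and Loureiro (2025), their optimal averaged excess risk is $\bar{\mathcal E}(\Sigma_H;\sigma^2)=\rho_n(\Lambda,\sigma^2)-\sigma^2$.

**Reference risks —** For a real $t>0$ and a symmetric $L$ with $\operatorname{Tr}(L^2)<t$, define

$$F_t(L;\beta,\sigma)=\frac{\sigma^2+\|(I-L)\beta\|^2}{1-\operatorname{Tr}(L^2)/t},\qquad \mathcal L_t=\{L:\ 0\preceq L\preceq I,\ \operatorname{Tr}(L^2)<t\}.$$

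For $s>0$, let $\kappa_t=\kappa_t(\Lambda,s)$ be the positive solution of

$$s/\kappa+\mathrm{df}_1(\Lambda;\kappa)=t. \tag{3}$$

For $s=0$, let $\kappa_t$ be the limit as $s\downarrow0$. It solves (3) if $t<\operatorname{rank}\Lambda$, and it is zero otherwise.

**Example 2.1 (Two exact risks).** Least squares on a fixed subspace of dimension $k\le n-2$ has risk $F_{n-1}(L;\beta,\sigma)$, where $L$ is the projection on that subspace. For $d>n$, minimum-norm interpolation in whitened coordinates has noiseless risk $(1-n/d)\|\beta\|^2=F_n(\frac ndI;\beta,0)$. Thus both indices $n-1$ and $n$ occur.

## 3 Attainable risks and optimal algorithms

A *generalized ridge rule* is given by a deterministic matrix $\Lambda\succeq0$, a number $s\geq 0$ and a subspace $V$. Its weights are the almost surely unique solution of

$$\min_l\ \left\{e^\top\Lambda e+s\|l\|^2:\ e\perp V\right\}. \tag{4}$$

For $V=\{0\}$, $\Lambda\succ0$ and $s>0$, this is ridge regression with penalty $s\beta^\top\Lambda^{-1}\beta$. In general, the directions in $V$ are unpenalized, and $s=0$ is the ridgeless case.

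**Proposition 3.1.** *For every linear rule with finite risk, there is a generalized ridge rule whose risk is no larger at every $(\beta,\sigma)$.*

This applies, for instance, to gradient flow, SGD and the Nadaraya–Watson estimator. The proof follows the supporting-hyperplane approach to linear admissibility of LaMotte (1982). Our main result says which risks can be attained.

**Theorem 3.2 (Attainable risks).** *Under Assumption 1:*

1. *For every linear rule $\hat f$ with finite risk, there is $L\in\mathcal L_n$ such that*
$$R(\hat f;\beta,\sigma)\ge F_n(L;\beta,\sigma)\quad\text{for all }\beta,\sigma.$$
2. *If $n\ge2$, then for every symmetric $L$ with $\operatorname{Tr}(L^2)<n-1$ there is a generalized ridge rule $\hat f$ such that*
$$R(\hat f;\beta,\sigma)\le F_{n-1}(L;\beta,\sigma)\quad\text{for all }\beta,\sigma.$$
3. *When $d>n$, the index $n$ in part 1 cannot be replaced by a smaller real number. The index $n-1$ in part 2 cannot be replaced by a larger one.*

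**Remark 3.3.**

(a) The value $F=F_n(L;\beta,\sigma)$ solves $F=\sigma^2+\|(I-L)\beta\|^2+F\operatorname{Tr}(L^2)/n$. This is the sequence-model formula with the training noise variance replaced by the risk itself. In this sense, the implicit noise equals the excess risk.

(b) The theorem also describes the quadratic guarantees of nonlinear rules. Suppose an arbitrary rule has risk at most $\beta^\top B\beta+u\sigma^2$ for all $\beta$, under Gaussian noise of one level $\sigma>0$. Then some linear rule has the same guarantee (Appendix B.3).

(c) The rule in part 2 is obtained by duality. We do not give its penalty in closed form.

The theorem rests on the following estimate of the support function.

**Theorem 3.4 (Optimal averaged risk).** *Under Assumption 1, for all $\Lambda\succeq0$ and $s\ge0$,*

$$n\,\kappa_n(\Lambda,s)\le\rho_n(\Lambda,s)\le(n-1)\,\kappa_{n-1}(\Lambda,s),$$

*where the upper bound requires $n\ge2$.*

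**Example 3.5 (Sample complexity).** Fix $0<\varepsilon<\operatorname{Tr}\Sigma_H$. Let $\kappa$ solve $\kappa\,\mathrm{df}_1(\Sigma_H;\kappa)=\varepsilon$, and put $t=(\sigma^2+\varepsilon)/\kappa$. The function $t\mapsto t\kappa_t=\sigma^2+\kappa_t\,\mathrm{df}_1(\Sigma_H;\kappa_t)$ is decreasing. Hence the smallest $n$ with $\bar{\mathcal E}(\Sigma_H;\sigma^2)\le\varepsilon$ is $\lceil t\rceil$ or $\lceil t\rceil+1$.

For $n=d=1$, the lower bound of Theorem 3.4 is the inequality of Birnbaum (1942) for the Mills ratio.

## 4 Minimax risk and trade-offs between directions

### 4.1 Noisy case

Let $\Theta=\{\theta:\|A\theta\|=1\}$ with $A\succ0$, and let $\mu_1,\dots,\mu_d$ be the semi-axes of $\Sigma^{1/2}\Theta$. Put $S(\tau)=\sum_j(1-\tau/\mu_j)_+^2$ and

$$\Psi_t=\inf_{\tau\ge0:\ S(\tau)<t}\ \frac{\sigma^2+\tau^2}{1-S(\tau)/t}.$$

**Corollary 4.1 (Finite-sample Pinsker formula).** *For $n\ge2$ and $\sigma>0$,*

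$$\Psi_n\le\inf_{\hat f\ \mathrm{linear}}\ \sup_{\theta_\star\in\Theta}R(\hat f;\beta,\sigma)\le\Psi_{n-1}.$$

*The same holds for $\sigma=0$ if $d>n$.*

### 4.2 Noiseless case

Throughout this subsection $d>n$, and the converse statements require $n\ge2$.

**Theorem 4.2.** *For every linear rule with finite noiseless risk, there is a symmetric $\Gamma\preceq I$ such that $R(\hat f;\beta,0)\ge\|(I-\Gamma)\beta\|^2$ for all $\beta$, and*

$$\operatorname{Tr}\Gamma+\sqrt{d-n}\,\|\Gamma\|_F\le n. \tag{5}$$

*Conversely, if a symmetric $\Gamma$ satisfies (5) with $n-1$ in place of $n$, then some generalized ridge rule has $R(\hat f;\beta,0)\le\|(I-\Gamma)\beta\|^2$ for all $\beta$.*

The eigenvalues of $\Gamma$ are gains over the zero predictor, and they can be negative. Accuracy in some directions forces large errors in others.

**Corollary 4.3 (Uncertainty relation).** *Let $\hat f$ be a linear rule with finite noiseless risk. For orthonormal $v_1,\dots,v_{n+1}$, put $\Delta_j=R(\hat f;v_j,0)^{1/2}$. Then*

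$$\sum_{i<j}\Delta_i\Delta_j\ge\frac n2 .$$

*Equality holds for minimum-norm interpolation on the span of the $v_j$.*

With one observation, this reads $\Delta_1\Delta_2\ge\frac12$.

Call a rule *safe* if $R(\hat f;\beta,0)\le\|\beta\|^2$ for all $\beta$. On noiseless data, such a rule is never worse than predicting zero. In the sequence model, every shrinkage $0\preceq L\preceq I$ is safe. With a random design, safety brings back a dependence on the dimension.

**Corollary 4.4 (Safe rules).** *Every safe linear rule satisfies*

$$R(\hat f;\beta,0)\ge\Big(1-\frac{n}{1+\sqrt{d-n}}\Big)_+^2\|\beta\|^2\quad\text{for every }\beta.$$

*If a safe linear rule has zero noiseless risk on a $k$-dimensional subspace, then $k+\sqrt{k(d-n)}\le n$. Conversely, such a rule exists for any given subspace if this inequality holds with $n-1$ in place of $n$.*

Without safety, $k+2$ observations suffice, by Example 2.1. Linearity is essential here. For $n>k$, the rule that returns an exact fit in the subspace when there is one, and zero otherwise, is safe and exact on that subspace.

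**Example 4.5 (Source and capacity conditions).** Let $\lambda_j(\Sigma)=j^{-\alpha}$ and $A=\Sigma^{1/2-r}$, with $a=\alpha r>0$. Put

$$\gamma=\frac{2a^2}{(a+1)(2a+1)},\qquad C_a=(2a+1)\Big(\frac a{a+1}\Big)^{2a}.$$

If $\gamma d\ge n+1$, the noiseless linear minimax risk lies between $\frac n{n+1}C_a(n+1)^{-2a}$ and $C_a(n-1)^{-2a}$.

## 5 Lower bound beyond Gaussian covariates

We now work in an eigenbasis of $\Sigma$ and replace Assumption 1 by the following.

**Assumption 2.** The coordinates of $z$ are i.i.d., with mean zero and variance one.

Let $\bar R(\hat f;\beta,\sigma)=\sum_jB_{jj}\beta_j^2+u\sigma^2$ be the risk averaged over the signs of the coordinates of $\beta$. A rule is *rotationally invariant* if its weights do not change when one orthogonal map is applied to $X,X_1,\dots,X_n$.

**Theorem 5.1.** *Under Assumption 2, for every linear rule with finite risk there is a diagonal $L\in\mathcal L_{n+2}$ such that*

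$$\bar R(\hat f;\beta,\sigma)\ge F_{n+2}(L;\beta,\sigma)\quad\text{for all }\beta,\sigma.$$

*If the coordinates are symmetric and the rule is rotationally invariant, then $\bar R=R$.*

*When $d>n+2$, the inequality at $\sigma=0$ requires only finite noiseless risk and exchangeable coordinates of $z$.*

The proof reduces to an inequality that holds for every subspace.

**Proposition 5.2.** *Let $V\subset\mathbb R^d$ have dimension at most $n$, with $d>n+2$, and let $\Lambda\succ0$ be diagonal. Let $\Pi$ be a uniformly random permutation matrix, and let $P$ be the orthogonal projection on $\Lambda^{1/2}\Pi V$. Then*

$$\mathbb E\operatorname{Tr}(\Lambda(I-P))\ge(n+2)\,\kappa_{n+2}(\Lambda,0).$$

**Remark 5.3.**

(a) Together with Theorem 3.2, this shows that Gaussian covariates are the most favourable ones under Assumption 2, up to three samples. Any $\bar R$ attained with $n$ observations is matched with $n+3$ Gaussian observations.

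(b) For symmetric coordinates and rotationally invariant rules, Lemma A.2 gives
$$R(\hat f;\beta,\sigma)\ge(n+2)\,\kappa_{n+2}\big(\operatorname{diag}(\beta_j^2),\sigma^2\big).$$
This is an explicit counterpart of the fixed-target bound in Proposition 5.1 of Ayme and Loureiro (2025). It includes the noiseless error and allows heavy tails.

(c) The index $n+2$ cannot be lowered below $n+1$. For $d=1$ and Rademacher covariates, least squares has $B=0$ and $u=(n+1)/n$. We do not know whether $n+1$ suffices.

## 6 Conclusion

For Gaussian covariates, the risk functions of linear rules are, up to one sample, those of a sequence model whose noise variance is the risk itself. Averaged and minimax problems over linear rules thus become deterministic problems over one matrix $L$. The common factor $(1-\operatorname{Tr}(L^2)/n)^{-1}$ couples the directions, which produces the uncertainty relation and the $\sqrt d$ cost of safety. Along coordinate directions, no other distribution with i.i.d. whitened coordinates removes this coupling.

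## Appendix A. Convexity lemmas

Let $\mathbb S$ be either the space of symmetric $d\times d$ matrices or its subspace of diagonal matrices. Pairs $(B,u)\in\mathbb S\times\mathbb R$ are ordered componentwise. Call a set of nonnegative pairs *regular* if it is nonempty, closed, convex and upward closed.

**Lemma A.1.** *Let $\mathcal C$ be regular, and put $h(\Lambda,s)=\inf_{(B',u')\in\mathcal C}\{\operatorname{Tr}(\Lambda B')+su'\}$. If $\operatorname{Tr}(\Lambda B)+su\ge h(\Lambda,s)$ for all $\Lambda\succ0$ in $\mathbb S$ and all $s>0$, then $(B,u)\in\mathcal C$. The same holds without the coordinates $u$ and $s$.*

*Proof.* If $(B,u)\notin\mathcal C$, strict separation gives $(\Lambda,s)$ with $\operatorname{Tr}(\Lambda B)+su<h(\Lambda,s)$. Upward closure forces $\Lambda\succeq0$ and $s\ge0$. Adding $\varepsilon(I,1)$ to $(\Lambda,s)$ does not decrease $h$, so the strict inequality persists for small $\varepsilon>0$. ∎

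**Lemma A.2.** *For $\Lambda\succeq0$, $s\ge0$ and symmetric $L$ with $\operatorname{Tr}(L^2)<t$,*

$$\frac{s+\operatorname{Tr}(\Lambda(I-L)^2)}{1-\operatorname{Tr}(L^2)/t}\ge t\kappa_t(\Lambda,s).$$

*If $\kappa_t>0$, equality holds at $L_*=\Lambda(\Lambda+\kappa_tI)^{-1}\in\mathcal L_t$.*

*Proof.* The case $\kappa_t=0$ is trivial. Otherwise, completing the square and using (3) gives

$$s+\operatorname{Tr}(\Lambda(I-L)^2)+\kappa_t\operatorname{Tr}(L^2)=t\kappa_t+\operatorname{Tr}\big((\Lambda+\kappa_tI)(L-L_*)^2\big).$$

Moreover, either $L_*=0$ or $\operatorname{Tr}(L_*^2)<\operatorname{Tr}L_*\le t$. ∎

**Lemma A.3.** *Let $B\in\mathbb S$.*

*(a) If $\operatorname{Tr}(\Lambda B)+su\ge t\kappa_t(\Lambda,s)$ for all $\Lambda\succ0$ in $\mathbb S$ and all $s>0$, then some $L\in\mathcal L_t\cap\mathbb S$ satisfies $\beta^\top B\beta+u\sigma^2\ge F_t(L;\beta,\sigma)$ for all $\beta,\sigma$.*

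*(b) If $t<d$ and $\operatorname{Tr}(\Lambda B)\ge t\kappa_t(\Lambda,0)$ for all $\Lambda\succ0$ in $\mathbb S$, the same conclusion holds at $\sigma=0$.*

*Proof.* Consider the pairs $(G,c)\in\mathbb S\times\mathbb R$ with

$$0\preceq G\preceq cI,\qquad \sqrt{t+\|cI-G\|_F^2}\le c\sqrt t. \tag{6}$$

They form a closed convex set, on which $c\ge1$. Let $\mathcal K$ be the set of pairs that dominate $(G^2,c^2)$ for some such $(G,c)$. It is convex, because $G\mapsto\|G\beta\|^2$ is convex for each $\beta$. It is closed, because a bound on $(G^2,c^2)$ bounds $(G,c)$. Hence $\mathcal K$ is regular.

For $L\in\mathcal L_t\cap\mathbb S$, put $c_L=(1-\operatorname{Tr}(L^2)/t)^{-1/2}$. Then $(c_L(I-L),c_L)$ satisfies (6). Conversely, if $(G,c)$ satisfies (6), then $L=I-G/c$ belongs to $\mathcal L_t$ and $c_L\le c$. Therefore $\mathcal K$ consists exactly of the pairs that dominate some $(c_L^2(I-L)^2,c_L^2)$. Part (a) now follows from Lemmas A.1 and A.2.

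For (b), apply the same two lemmas to the projection of $\mathcal K$ on its first coordinate. This projection is closed when $t<d$, since (6) implies $(\sqrt d-\sqrt t)\,c\le\|G\|_F$. ∎

**Lemma A.4.** *Let $\mathcal A_n$ be the set of pairs that dominate the profile of some linear rule with finite risk. It is regular, and its function $h$ equals $\rho_n(\Lambda,s)$ for $\Lambda\succ0$ and $s>0$.*

*Proof.* Replacing $l$ by $\mathbb E[l|\mathbf Z,z]$ does not increase the profile, so we may ignore randomization. The square-integrable pairs $(e,l)$ with $e=z-\mathbf Z^\top l$ form a closed affine subspace of $L^2$. On it, $\mathbb E(e^\top\beta)^2$ and $\mathbb E\|l\|^2$ are convex and weakly lower semicontinuous. This gives convexity of $\mathcal A_n$, and closedness follows by extracting weakly convergent subsequences. Finally, the pointwise minimizer in (2) has finite risk when $\Lambda\succ0$ and $s>0$. ∎

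## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 3.1

By Lemma A.4, the elements of $\mathcal A_n$ below the given profile form a compact set. Let $(B_0,u_0)$ minimize $\operatorname{Tr}B+u$ on this set. It is a minimal element of $\mathcal A_n$, so it is the profile of a rule $l_0$. Put $V=\ker B_0$. Then $l_0$ satisfies $e\perp V$ almost surely.

View $\{(B,u)\in\mathcal A_n:BV=0\}$ as a set of pairs whose matrices act on $V^\perp$. It is convex and upward closed, and $(B_0,u_0)$ lies on its boundary. Hence $(B_0,u_0)$ minimizes $\operatorname{Tr}(\Lambda B)+su$ on this set, for some nonzero pair with $\Lambda\succeq0$, $\Lambda V=0$ and $s\ge0$.

It follows that $l_0$ solves (4) almost surely. Otherwise, replace $l_0$ by the minimum-norm solution of (4) on the event where that solution, $\mathbf Z$ and $z$ are bounded by a large constant. This keeps the risk finite and lowers the objective.

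The solution of (4) is unique if $s>0$. If $s=0$, let $W=V\oplus\operatorname{range}\Lambda$, with orthogonal projection $P_W$. If $\dim W\le n$, then $P_W\mathbf Z^\top$ is almost surely onto $W$, so $\operatorname{Tr}(\Lambda B_0)=0$. This contradicts $\Lambda\ne0$ and $V=\ker B_0$. Hence $\dim W>n$, the map $P_W\mathbf Z^\top$ is almost surely injective, and the solution is again unique. ∎

### B.2 Proof of Theorem 3.4

The case $s=0$ follows by letting $s\downarrow0$ and using dominated convergence in (2). So let $s>0$. By rotation invariance, take $\Lambda=\operatorname{diag}(\lambda_j)$.

Let $g_1,\dots,g_d$ be the columns of $\mathbf Z$, and add an independent Gaussian column $g_0$ with weight $\lambda_0=0$. Define

$$K=sI_n+\sum_j\lambda_jg_jg_j^\top,\qquad m_j=\mathbb E[g_j^\top K^{-1}g_j],\qquad \omega_j=\frac1{m_j}-\lambda_j,\qquad p_j=\lambda_jm_j=\frac{\lambda_j}{\lambda_j+\omega_j}.$$

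Thus $\omega_j$ is an effective penalty for direction $j$, and $1/\omega_0=\mathbb E\operatorname{Tr}K^{-1}$.

The infimum in (2) equals $z^\top(\Lambda-\Lambda\mathbf Z^\top K^{-1}\mathbf Z\Lambda)z$. Taking expectations in this formula and in $\operatorname{Tr}(K^{-1}K)=n$ gives

$$\rho_n=s+\sum_j\lambda_j(1-p_j),\qquad n=\frac s{\omega_0}+\sum_jp_j. \tag{7}$$

**Step 1: if $\lambda_i\ge\lambda_j$, then $\omega_i\ge\omega_j$.** Label the two indices $1,2$. Put $\delta=\lambda_1-\lambda_2\ge0$, $D=\operatorname{diag}(\lambda_1,\lambda_2)$, $U=(g_1,g_2)$ and $T=U^\top(K-UDU^\top)^{-1}U$. The resolvent identity gives

$$U^\top K^{-1}U=(I+TD)^{-1}T.$$

The law of $T$ is invariant under conjugation by plane rotations. Let $\nu_1(T),\nu_2(T)$ be the diagonal entries of the right-hand side, averaged over these conjugations of $T$. Then $m_k=\mathbb E\nu_k$.

Suppose first that $T\succ0$, with eigenvalues $1/a$ and $1/b$. Put $a_k=\sqrt{a+\lambda_k}$, $b_k=\sqrt{b+\lambda_k}$, $x=a_1b_2$ and $y=a_2b_1$. At rotation angle $\phi$,

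$$\big[(T^{-1}+D)^{-1}\big]_{11}=\frac{b_2^2\cos^2\phi+a_2^2\sin^2\phi}{x^2\cos^2\phi+y^2\sin^2\phi}.$$

The averages of $\cos^2\phi$ and $\sin^2\phi$ divided by this denominator are $1/(x(x+y))$ and $1/(y(x+y))$. Using the symmetry between the two indices, we get

$$\nu_k=\frac{a_1a_2+b_1b_2}{a_kb_k(x+y)},\qquad \frac1{\nu_1}-\frac1{\nu_2}=\frac{b_1b_2(a_1^2-a_2^2)+a_1a_2(b_1^2-b_2^2)}{a_1a_2+b_1b_2}=\delta.$$

Thus $\nu_1=\nu_2/(1+\delta\nu_2)$, and this extends to singular $T$ by continuity. The right-hand side is concave in $\nu_2$, so Jensen's inequality gives $m_1\le m_2/(1+\delta m_2)$. This is $\omega_1\ge\omega_2$.

In particular, $\omega_j\ge\omega_0>0$ for all $j$.

**Step 2: lower bound.** Let $\kappa=\kappa_n$ and $L_j=\lambda_j/(\lambda_j+\kappa)$. We have $\omega_0\le\kappa$, since otherwise all $\omega_j$ exceed $\kappa$ and (7) contradicts (3). Hence

$$\sum_j(L_j-p_j)=\frac s{\omega_0}-\frac s\kappa\ge0.$$

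Let $\lambda_*=\max\{\lambda_j:\omega_j\le\kappa\}$. By Step 1, $(\lambda_j-\lambda_*)(L_j-p_j)\ge0$ for every $j$. Summing gives $\sum_j\lambda_j(L_j-p_j)\ge0$. By (7),

$$\rho_n\ge s+\sum_j\lambda_j(1-L_j)=s+\kappa\,\mathrm{df}_1(\Lambda;\kappa)=n\kappa.$$

**Step 3: $\omega_j\le\rho_n/(n-1)$ for all $j$.** Let $K_+$ be the matrix $K$ built from $n+1$ rows. Add an independent Gaussian column $g\in\mathbb R^{n+1}$ with weight $\eta\ge\max_j\lambda_j$. We apply Step 1 to this enlarged model and let $\eta\to\infty$.

Let the columns of $N$ be an orthonormal basis of $g^\perp$. Then

$$(K_++\eta gg^\top)^{-1}\longrightarrow N(N^\top K_+N)^{-1}N^\top.$$

The vectors $N^\top g_j$ are independent standard Gaussians in $\mathbb R^n$. By dominated convergence, the effective penalty of column $j$ tends to $\omega_j$.

With $\xi=g^\top K_+^{-1}g$, the effective penalty of the new column is

$$\frac1{\mathbb E[\xi/(1+\eta\xi)]}-\eta=\frac{\mathbb E[\eta/(1+\eta\xi)]}{\mathbb E[\eta\xi/(1+\eta\xi)]}\longrightarrow\mathbb E[1/\xi].$$

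By rotation invariance of $K_+$, the variable $\xi$ has the law of $\|g\|^2(K_+^{-1})_{n+1,n+1}$, with independent factors. By the Schur complement formula, $1/(K_+^{-1})_{n+1,n+1}$ is $s$ plus the infimum in (2), so its mean is $\rho_n$. Since $\mathbb E\|g\|^{-2}=1/(n-1)$, the claim follows.

**Step 4: upper bound.** Put $\omega=\rho_n/(n-1)$. Step 3 and (7) give $(n-1)\omega\le s+\omega\,\mathrm{df}_1(\Lambda;\omega)$. The left-hand side of (3) is decreasing in $\kappa$, so $\omega\le\kappa_{n-1}$. ∎

### B.3 Proof of Theorem 3.2 and Remark 3.3(b)

*Part 1.* By Theorem 3.4, the profile satisfies $\operatorname{Tr}(\Lambda B)+su\ge\rho_n\ge n\kappa_n$. Apply Lemma A.3(a).

*Part 2.* Let $(B,u)$ be the coefficients of the quadratic form $F_{n-1}(L;\cdot,\cdot)$. Lemma A.2 and Theorem 3.4 give $\operatorname{Tr}(\Lambda B)+su\ge(n-1)\kappa_{n-1}\ge\rho_n$. By Lemmas A.1 and A.4, $(B,u)\in\mathcal A_n$. Proposition 3.1 then provides a generalized ridge rule.

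*Part 3.* Suppose part 1 held with an index $t<n<d$. Lemmas A.2 and A.4 would give $\rho_n(I,s)\ge t\kappa_t(I,s)\ge d-t$. Letting $s\downarrow0$ gives $d-n\ge d-t$, a contradiction.

Suppose part 2 held with an index $t>n-1$, and take $L=vv^\top$ with $\|v\|=1$. The resulting rule has $u\le t/(t-1)$ and $l^\top\mathbf Zv=z^\top v$ almost surely. By Cauchy–Schwarz, $u\ge1+\mathbb E\|\mathbf Zv\|^{-2}$. This is infinite for $n=2$, and equals $(n-1)/(n-2)>t/(t-1)$ for $n\ge3$.

*Remark 3.3(b).* Average the guarantee over $\beta\sim\mathcal N(0,\sigma^2\Lambda/s)$. The Bayes rule for this prior is linear. By homogeneity of $\rho_n$, we get $\operatorname{Tr}(\Lambda B)+su\ge\rho_n(\Lambda,s)$, so $(B,u)\in\mathcal A_n$. ∎

## Appendix C. Proofs of Section 4

Let $d>n$. By Theorem 3.4 and Lemma A.3(b), every linear rule with finite noiseless risk admits $L\in\mathcal L_n$ such that

$$R(\hat f;\beta,0)\ge F_n(L;\beta,0)=\|G\beta\|^2\quad\text{for all }\beta, \tag{8}$$

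where $(G,c)=(c_L(I-L),c_L)$ satisfies (6) with $t=n$.

**Proof of Corollary 4.1.** By Theorem 3.2 and (8), it suffices to show that $\inf_{L\in\mathcal L_t}\sup_\Theta F_t(L;\beta,\sigma)=\Psi_t$. Work in the axes of $\Sigma^{1/2}\Theta$. If $\tau=\sup_\Theta\|(I-L)\beta\|$, then $L_{jj}\ge1-\tau/\mu_j$, so $\operatorname{Tr}(L^2)\ge S(\tau)$. Conversely, $L=\operatorname{diag}((1-\tau/\mu_j)_+)$ has $\operatorname{Tr}(L^2)=S(\tau)$ and $\sup_\Theta\|(I-L)\beta\|\le\tau$. ∎

**Proof of Theorem 4.2.** Write $G=I-\Gamma$ and $c=1+\varepsilon$ with $\varepsilon\ge0$. The second condition in (6) becomes

$$(d-t)\varepsilon^2-2\varepsilon(t-\operatorname{Tr}\Gamma)+\|\Gamma\|_F^2\le0.$$

For $t<d$, this holds for some $\varepsilon\ge0$ if and only if $\operatorname{Tr}\Gamma+\sqrt{d-t}\,\|\Gamma\|_F\le t$. The first claim therefore follows from (8).

For the converse, take $t=n-1$ and such an $\varepsilon$, and put $L=I-G/c$. Then $1-\operatorname{Tr}(L^2)/t\ge c^{-2}$, so $F_t(L;\beta,0)\le\|G\beta\|^2$. Apply part 2 of Theorem 3.2. ∎

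**Proof of Corollary 4.3.** With $(G,c)$ from (8), put $\delta_j=v_j^\top Gv_j\in[0,\Delta_j]$. Then

$$\sum_{j=1}^{n+1}(c-\delta_j)^2\le\|cI-G\|_F^2\le n(c^2-1).$$

Thus $c^2-2c\sum_j\delta_j+\sum_j\delta_j^2+n\le0$. The discriminant must be nonnegative, which gives $2\sum_{i<j}\delta_i\delta_j\ge n$. In the equality case, $\Delta_j^2=1/(n+1)$ by Example 2.1. ∎

**Proof of Corollary 4.4.** For a safe rule, $(I-\Gamma)^2\preceq I$, so $\Gamma\succeq0$. Both $\operatorname{Tr}\Gamma$ and $\|\Gamma\|_F$ are then at least $\|\Gamma\|_{\rm op}$, and (5) gives $\|\Gamma\|_{\rm op}\le n/(1+\sqrt{d-n})$. If the risk vanishes on a $k$-dimensional subspace, then $\Gamma$ has $k$ eigenvalues equal to one, and (5) gives the second claim. For the converse, take $\Gamma$ to be the projection on the subspace. ∎

**Proof for Example 4.5.** Here $\mu_j=j^{-a}$. Write $\tau=k^{-a}$ with real $k>0$, and note that $\int_0^1(1-x^a)^2dx=\gamma$. Comparison with this integral gives $S(\tau)\le\gamma k$ for all $k$, and $S(\tau)\ge\gamma k-1$ for $k\le d$. Values $k\ge d$, and $\tau=0$, are excluded from $\Psi_n$, because there $S(\tau)\ge\gamma d-1\ge n$.

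Finally,
$$\min_{0<k<t/\gamma}\frac{k^{-2a}}{1-\gamma k/t}=C_at^{-2a}.$$
Use this with $t=n-1$ for the upper bound. For the lower bound, use it with $t=n+1$ together with $1-S(\tau)/n\le\frac{n+1}n\big(1-\frac{\gamma k}{n+1}\big)$. ∎

## Appendix D. Proofs of Section 5

### D.1 Proof of Proposition 5.2

Enlarging $V$ decreases the error, so assume $\dim V=n$. Let $t=n+2$, and rescale $\Lambda$ so that $\kappa_t(\Lambda,0)=1$. Then the numbers $L_i=\lambda_i/(1+\lambda_i)$ sum to $t$.

Take a fixed $n\times d$ matrix with row space $V$, and let $Z$ be obtained by permuting its columns uniformly at random. Then $P=\Lambda^{1/2}Z^\top(Z\Lambda Z^\top)^{-1}Z\Lambda^{1/2}$. Define the random variables

$$p_i=P_{ii},\quad q_i=1-p_i,\quad r=\sum_i\lambda_iq_i,\quad y=\sum_iL_iq_i,\quad h=\sum_iL_ip_i,\quad w=y-\tfrac12 .$$

We must prove $\mathbb Er\ge t$. Since $\sum_ip_i=n$, $\lambda_i-L_i=\lambda_iL_i$ and $L_i/\lambda_i=1-L_i$, we have

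$$h+y=t,\qquad r-y=\sum_i\lambda_iL_iq_i\ge0,\qquad y-2=\sum_i\frac{L_i}{\lambda_i}p_i\ge0. \tag{9}$$

For a pair $i<j$, a prime denotes a quantity computed after exchanging columns $i$ and $j$ of $Z$. Thus $(Z,Z')$ is an exchangeable pair in the sense of Stein (1986). Let

$$J_{ij}=\frac{\det(Z'\Lambda Z'^\top)}{\det(Z\Lambda Z^\top)},\qquad\text{so that}\qquad J_{ij}'=\frac1{J_{ij}}.$$

**Step 1: a pointwise inequality.** The exchange is a rank-two update of $Z\Lambda Z^\top$. With $\delta=\lambda_i-\lambda_j$, the determinant lemma gives

$$J_{ij}=\Big(1-\frac{\delta p_i}{\lambda_i}\Big)\Big(1+\frac{\delta p_j}{\lambda_j}\Big)+\frac{\delta^2P_{ij}^2}{\lambda_i\lambda_j}.$$

Since $\delta L_iL_j/(\lambda_i\lambda_j)=L_i-L_j$, this yields

$$L_iL_j(J_{ij}-1)=(L_i-L_j)(\lambda_iq_ip_j-\lambda_jq_jp_i)+(L_i-L_j)(\lambda_i-\lambda_j)P_{ij}^2.$$

Sum over $i<j$. The first terms add up to $\sum_{i,j}(L_i-L_j)\lambda_iq_ip_j=n(r-y)-rh$. For the second terms, use $(L_i-L_j)(\lambda_i-\lambda_j)\le\lambda_iL_i+\lambda_jL_j$ and $\sum_{j\ne i}P_{ij}^2=p_iq_i\le q_i$. They add up to at most $r-y$. Hence

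$$\sum_{i<j}L_iL_j(J_{ij}-1)\le(n+1)(r-y)-rh=w(r-t)-\frac{(r-y)+h}2. \tag{10}$$

**Step 2: effect of one exchange.** Let $\mathbf e_i$ denote the coordinate vectors, and put

$$a=\Lambda^{-1/2}(\mathbf e_i-\mathbf e_j),\qquad b=\Lambda^{1/2}(\mathbf e_i-\mathbf e_j),\qquad D_{ij}=\|Pa\|^2\,\|(I-P)b\|^2.$$

We claim that $(w-w')^2\le D_{ij}/J_{ij}$.

The exchange applies the map $T=I-ba^\top$ to the columns of $\Lambda^{1/2}Z^\top$, which span $W=\operatorname{range}P$. If $Pa=0$, then $P'=P$ and the claim is trivial. Otherwise, put $v=Pa/\|Pa\|$ and $W_0=W\cap v^\perp$. The map $T$ fixes $W_0$ pointwise and sends $v$ to $v-\|Pa\|b$.

Let $f$ be the component of $Tv$ orthogonal to $W_0$. Comparing $n$-dimensional volumes gives $J_{ij}=\|f\|^2$. With $v'=f/\|f\|$, we have $P'-P=v'v'^\top-vv^\top$. The only possibly nonzero eigenvalues of this matrix are $\pm\|(I-P)v'\|$, and $\|(I-P)v'\|^2=D_{ij}/J_{ij}$. Since $w-w'=\sum_kL_k(P'-P)_{kk}$ with $0\le L_k\le1$, the claim follows.

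Applying the claim to both $Z$ and $Z'$ and multiplying, we obtain

$$(w-w')^2\le\sqrt{D_{ij}D_{ij}'}. \tag{11}$$

**Step 3: symmetrization.** Exchangeability and the AM–GM inequality give

$$\mathbb E\frac{J_{ij}-1}w=\frac12\mathbb E\Big[\frac{J_{ij}-1}w+\frac{J_{ij}^{-1}-1}{w'}\Big]\ge-\frac12\mathbb E\Big(\frac1{\sqrt w}-\frac1{\sqrt{w'}}\Big)^2 .$$

By (11),

$$\Big(\frac1{\sqrt w}-\frac1{\sqrt{w'}}\Big)^2\le\frac{(w-w')^2}{4(ww')^{3/2}}\le\frac18\Big(\frac{D_{ij}}{w^3}+\frac{D_{ij}'}{w'^3}\Big).$$

Therefore

$$\mathbb E\frac{J_{ij}-1}w\ge-\frac18\,\mathbb E\frac{D_{ij}}{w^3}. \tag{12}$$

**Step 4: conclusion.** We have $D_{ij}\le4(p_i/\lambda_i+p_j/\lambda_j)(\lambda_iq_i+\lambda_jq_j)$. Concavity of $p(1-p)$, with weights $L_i/t$, gives $t\sum_iL_ip_iq_i\le hy$. Together with (9), this gives

$$\sum_{i<j}L_iL_jD_{ij}\le4\Big[t\sum_iL_ip_iq_i+(y-2)(r-y)\Big]\le4y\,\big[(r-y)+h\big].$$

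Divide (10) by $w$, take expectations and use (12):

$$\mathbb E[r-t]\ge\mathbb E\left[\frac{(r-y)+h}{2w}\Big(1-\frac y{w^2}\Big)\right].$$

The right-hand side is nonnegative, because $(y-\frac12)^2\ge y$ for $y\ge2$. ∎

### D.2 Proof of Theorem 5.1

Let $t=n+2$, and let $\Lambda\succ0$ be diagonal.

**Noiseless case.** Suppose that $d>t$ and that the coordinates of $z$ are exchangeable. Then so are the columns of $\mathbf Z$. Let $P$ project on the range of $\Lambda^{1/2}\mathbf Z^\top$. Since $\mathbb E[zz^\top]=I$,

$$\operatorname{Tr}(\Lambda B)\ge\rho_n(\Lambda,0)=\mathbb E\operatorname{Tr}(\Lambda(I-P))\ge t\kappa_t(\Lambda,0). \tag{13}$$

For the last inequality, permute the columns at random and apply Proposition 5.2 conditionally on $\mathbf Z$. Lemma A.3(b), applied to the diagonal part of $B$, gives the claim.

**Noisy case.** Fix $s>0$. As in the implicit-noise argument of Ayme and Loureiro (2025), we trade noise for extra coordinates. Under Assumption 2, append to every covariate $N$ independent coordinates with the same law, and let the rule ignore them. Each new coordinate of $e$ has second moment $1+\mathbb E\|l\|^2=u$.

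Put $\Lambda_N=\Lambda\oplus\frac sNI_N$. For large $N$, inequality (13) in the enlarged model gives

$$\operatorname{Tr}(\Lambda B)+su\ge t\kappa_t(\Lambda_N,0).$$

The number $\kappa_t(\Lambda_N,0)$ solves $\mathrm{df}_1(\Lambda;\kappa)+s/(\kappa+s/N)=t$, so it tends to $\kappa_t(\Lambda,s)$ as $N\to\infty$. Apply Lemma A.3(a) to the diagonal part of $B$.

**Rotationally invariant rules.** This is the sign-flip argument of Proposition 5.1 of Ayme and Loureiro (2025). A diagonal sign matrix $O$ commutes with $\Sigma$, preserves the law of the covariates and leaves $l$ unchanged. Hence $B=OBO$ for all such $O$. So $B$ is diagonal, and $\bar R=R$. ∎
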